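\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\yb}{{\boldsymbol{y}}}
\newcommand{\zb}{{\boldsymbol{z}}}
\newcommand{\Gb}{{\boldsymbol{G}}}
\newcommand{\vb}{{\boldsymbol{v}}}
\newcommand{\ab}{{\boldsymbol{a}}}
\newcommand{\etab}{{\boldsymbol{\eta}}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LB}{\operatorname{LB}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Recovering sparse circle maps: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamical system can be identified from few observations when its law is sparse.
Krahmer, K\"uhn and Sissouno gave a guarantee of this kind for the Lasso: a circle map
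composed of $s$ out of $N$ frequencies is recovered from an order of
$s\log N\log(s\log N)$ noisy samples drawn from its invariant measure. We give a short,
self-contained proof of their theorem, with a better dependence on the invariant density.
It combines one greedy iteration with a coin-tossing comparison of order statistics, and
needs no tool deeper than Hoeffding's inequality.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The map that drives a dynamical system often has to be inferred from data. Once the map is
expanded in $N$ known functions, $M$ noisy observations take the form
\begin{equation}\label{eq:linmodel}
\yb=\Gb\ab^\ast+\etab\,,
\end{equation}
with an $M\times N$ matrix $\Gb$ determined by the observed states. If only $s$ of the
coefficients $a^\ast_n$ are nonzero, one hopes to succeed with $M$ not much larger than $s$.
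Krahmer, K\"uhn and Sissouno \cite[Theorem 1]{KKS19} gave such a guarantee for trigonometric
polynomials on the circle. The states are sampled from an unknown invariant measure with
density at least $\xi_h$, and for fixed $\xi_h$ the sample size has order
$s\log N\log(s\log N)$.

The difficulty lies in bounding $\|\Gb\vb\|_2$ from below for all approximately sparse
vectors $\vb$ at once. In \cite{KKS19} this step is delegated to the restricted eigenvalue
theorem of Rudelson and Zhou \cite{RuZh13}, whose proof consists of a geometric reduction
principle and a chaining estimate. In its arXiv version (Theorem 1.8), that theorem carries
the third power of the last logarithm, whereas \cite{KKS19} uses the first power. The bounds
of order $s\log^2 s\log N$ in \cite{HaRe15,BDJR21} do not reach the stated sample size
either.

The closest work to ours is that of Burstein, Iosevich and Krause \cite{BIK26}. They prove
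the restricted isometry property with an order of $s\log(2s)\log(2eN/s)$ random rows of an
$N\times N$ unitary matrix with entries of equal modulus. Their theorem is not stated for
general sampling measures, but two of its ideas are the basis of our proof as well: a single
exponential-weights potential pays for the approximation at all scales, and a second,
independent sample keeps the number of approximants small. To implement these ideas, they
introduce a geometric grid of amplitude levels and a threshold predictor with transition
zones. They reconstruct a discretized function from the record of the predictor's mistakes,
and count these records across the levels \cite[Sections 2--4]{BIK26}.\medskip

In this paper we show that the lower bound needs no levels, thresholds or reconstruction.
We always correct the approximation where its error is largest. This gives approximants
whose uniform errors are square summable (Lemma~\ref{le:approx}). The $t$-th approximant is
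used only to compare the values of rank about $t\log M$ on the two samples, which is a
question about fair coins (Lemma~\ref{le:coins}). Squaring these comparisons and adding them
yields the lower bound. The argument treats complex coefficients and arbitrary sampling
measures directly. Unlike \cite{BIK26}, it gives a one-sided estimate with a fixed constant,
which is all that the Lasso requires. We obtain the full theorem of \cite{KKS19}, with one
hypothesis removed and with $\xi_h^{-1}$ in place of $\xi_h^{-3/2}$ in the sample size.

The individual tools have a longer history. The update is the exponentiated gradient rule of
Kivinen and Warmuth \cite{KiWa97}, and Zhang \cite{Zh02} used updates of this type to build
coverings in the maximum norm. Square summable approximation is familiar from majorizing
measures \cite{GMPT08}, and order statistics from the study of quadratic empirical processes
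\cite{MePa12}. Exchanging points between two samples goes back to Vapnik and Chervonenkis
\cite{VaCh71}. The Lasso step is the standard one of \cite{BiRiTs09}. None of the theorems
in these works is used below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement of the problem}\label{sec:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathbb{S}^1=\mathbb{R}/\mathbb{Z}$, fix distinct integers $\omega_1,\dots,\omega_N$,
and write
\[
\Phi_n(x)=e^{2\pi i\,\omega_nx}\,,\qquad
p_\vb=\sum_{n=1}^Nv_n\Phi_n\quad\text{for }\vb\in\C^N.
\]
The unknown function is $f=p_{\ab^\ast}$, where $\ab^\ast$ is \emph{$s$-sparse}, that is, it
has at most $s$ nonzero entries. A real-valued $f$ generates the dynamical system
$x_{j+1}=f(x_j)\bmod 1$. At $M$ states $z_m=x_{j_m}$ we observe
\[
y_m=f(z_m)+\eta_m\,,\qquad m=1,\dots,M.
\]
This is \eqref{eq:linmodel} with $G_{m,n}=\Phi_n(z_m)$.

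The states $z_1,\dots,z_M$ are independent with a common distribution $\nu$, and the noise is
independent of the states. This is the sampling model underlying \cite{KKS19}. Independence
is left implicit there and enters through the hypotheses of the theorems quoted from
\cite{RuZh13} and \cite{BiRiTs09}. Some assumption on the joint distribution is needed, since
the marginals alone would allow all $M$ states to coincide. At the end of
Section~\ref{sec:proof} we explain how the result applies along a single trajectory.

We assume that $\nu$ has a Lebesgue density $h\geq\xi_h>0$. Then $\xi_h\leq1$, and Parseval's
identity gives
\begin{equation}\label{eq:parseval}
\int_{\mathbb{S}^1}|p_\vb|^2\,d\nu\;\geq\;\xi_h\|\vb\|_2^2
\qquad\text{for all }\vb\in\C^N.
\end{equation}
In the application $\nu$ is the invariant measure of the system, but \eqref{eq:parseval} is
the only property of $\nu$ that we use.

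The formulation in \cite{KKS19} takes $\omega_n=n$ and $0<f<1$. We impose neither
restriction. Taken literally they are too narrow: a real-valued polynomial needs frequencies
of both signs, and a continuous map with $0<f<1$ preserves no measure of full support. Our
result holds for every $s$-sparse $\ab^\ast\in\C^N$ and every $\nu$ as above.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Loss estimates for circle maps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Given $\lambda>0$, a Lasso estimate is any
\begin{equation}\label{eq:Lasso}\tag{L}
\ab_L\in\arg\min_{\ab\in\C^N}
\bigg\{\frac1M\|\yb-\Gb\ab\|_2^2+2\lambda\|\ab\|_1\bigg\},
\end{equation}
and the corresponding reconstruction of the map is $f_L=p_{\ab_L}$. The norm of the Wiener
algebra $A(\mathbb{T})$ is the $\ell_1$-norm of the Fourier coefficients, so
$\|f_L-f\|_{A(\mathbb{T})}=\|\ab_L-\ab^\ast\|_1$.

We control this error through the following form of the restricted eigenvalue condition.
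Inequalities of this shape appear, for Gaussian matrices, in \cite{RaWaYu10}.

\begin{definition}\label{def:LB}
Let $\xi>0$. An $M\times N$ matrix $\Gb$ has the \emph{lower bound property} $\LB(s,\xi)$ if
\begin{equation}\label{eq:LB}
\xi\|\vb\|_2^2\leq\frac8M\|\Gb\vb\|_2^2+\frac{\xi}{800\,s}\|\vb\|_1^2
\qquad\text{for all }\vb\in\C^N.
\end{equation}
\end{definition}

Our goal is the following recovery guarantee. All logarithms are natural.

\begin{theorem}\label{thm:main}
There are absolute constants $C_2,C_3$ with the following property. Let $N\geq2$ and
$1\leq s\leq N$. In the setting of Section~\ref{sec:problem}, let $\ab^\ast$ be $s$-sparse,
let $h\geq\xi_h>0$, and let the noise have independent $\mathcal{N}(0,\sigma^2)$ entries with
$\sigma>0$. Suppose that
\begin{equation}\label{eq:M-bound}
M\geq\frac{C_2\,s\log N}{\xi_h}\,\log\bigg(\frac{C_2\,s\log N}{\xi_h}\bigg),
\qquad
\lambda=4\sigma\sqrt{\frac{\log N}{M}}\,.
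\end{equation}
Then, with probability at least $1-N^{-1}$, every solution of \eqref{eq:Lasso} obeys
\[
\|f_L-f\|_{A(\mathbb{T})}=\|\ab_L-\ab^\ast\|_1
\leq C_3\,\xi_h^{-1}s\,\sigma\sqrt{\frac{\log N}{M}}\,.
\]
\end{theorem}

Theorem 1 of \cite{KKS19} has the same $\lambda$, the same probability and the same
conclusion. It assumes in addition that $\xi_h\geq\sqrt{C_1s/N}$, and it has $\xi_h^{3/2}$ in
place of $\xi_h$ in \eqref{eq:M-bound}. Since $\xi_h\leq1$, it is contained in
Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem 1}\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the tail bound $\Prob(|g|>u)\leq e^{-u^2/2}$, $u\geq0$, for a standard Gaussian $g$,
and Hoeffding's lemma \cite{Ho63}: a real random variable $Y$ with $|Y|\leq c$ satisfies
\begin{equation}\label{eq:hoeffding}
\log\E e^Y\leq\E Y+c^2/2\,.
\end{equation}
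We also use the resulting Hoeffding inequality: $n$ fair coins show at most $n/2-u$ heads
with probability at most $e^{-2u^2/n}$.

We begin with the Lasso for a fixed matrix, following \cite{BiRiTs09}.

\begin{theorem}\label{thm:lasso}
Let $N$, $\ab^\ast$, $\etab$ and $\lambda$ be as in Theorem~\ref{thm:main}. Let $\Gb$ be a
fixed matrix with entries of modulus at most $1$ that satisfies $\LB(s,\xi)$. Then, with
probability at least $1-\frac{7}{8N}$, every solution of \eqref{eq:Lasso} obeys
$\|\ab_L-\ab^\ast\|_1\leq1280\,s\lambda/\xi$.
\end{theorem}

\begin{proof}
The $2N$ real and imaginary parts of the entries of $M^{-1}\Gb^\ast\etab$ are centered
Gaussians of variance at most $\sigma^2/M$. Each exceeds $0.9\lambda/\sqrt2$ in modulus with
probability at most $N^{-3.24}$. Hence $\|M^{-1}\Gb^\ast\etab\|_\infty\leq0.9\lambda$, except
with probability at most $2N^{-2.24}\leq2^{-0.24}N^{-1}<\frac{7}{8N}$.

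Assume this bound, put $\vb=\ab_L-\ab^\ast$, and let $\vb_I$ be the restriction of $\vb$ to
the support $I$ of $\ab^\ast$. Comparing the objective in \eqref{eq:Lasso} at $\ab_L$ and at
$\ab^\ast$ gives
\begin{align*}
\frac1M\|\Gb\vb\|_2^2
&\leq1.8\lambda\|\vb\|_1+2\lambda\big(\|\ab^\ast\|_1-\|\ab^\ast+\vb\|_1\big)\\
&\leq1.8\lambda\|\vb\|_1+2\lambda\big(2\|\vb_I\|_1-\|\vb\|_1\big)
\;\leq\;4\lambda\sqrt s\,\|\vb\|_2-0.2\lambda\|\vb\|_1\,.
\end{align*}
Thus $\|\vb\|_1\leq20\sqrt s\,\|\vb\|_2$ and
$M^{-1}\|\Gb\vb\|_2^2\leq4\lambda\sqrt s\,\|\vb\|_2$. Inserting both in \eqref{eq:LB} yields
$\frac\xi2\|\vb\|_2^2\leq32\lambda\sqrt s\,\|\vb\|_2$. So
$\|\vb\|_2\leq64\lambda\sqrt s/\xi$, and $\|\vb\|_1\leq1280\,s\lambda/\xi$.
\end{proof}

It remains to establish the lower bound property. Let $\psi_1,\dots,\psi_{4N}$ list the
functions $\pm\Phi_n$, $\pm i\Phi_n$, and let $K$ be their convex hull. Every $p\in K$
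satisfies $|p|\leq1$, and $p_\vb\in K$ whenever $\|\vb\|_1\leq1/\sqrt2$. The first lemma is
deterministic.

\begin{lemma}\label{le:approx}
Let $M\geq8$ and let $Z\subset\mathbb{S}^1$ be a nonempty set of at most $2M$ points. There
are sets $Q_0,Q_1,\ldots\subset K$, determined by $Z$ and $M$, with $\card(Q_t)\leq M^{4t}$,
such that for every $p\in K$
\[
\sum_{t=0}^{M-1}\delta_t(p)^2\leq2\log(4N)+1\,,
\quad\text{where}\quad
\delta_t(p):=\min_{q\in Q_t}\,\max_{u\in Z}|p(u)-q(u)|\,.
\]
\end{lemma}

\begin{proof}
Divide $[-2,2]+i[-2,2]$ into $M^2$ equal squares and let $\Theta$ be the set of their
centers. A list of $t$ pairs $(u_l,\theta_l)\in Z\times\Theta$, $0\leq l<t$, defines
\[
w_{t,j}=\exp\Big(\re\sum_{l<t}\overline{\theta_l}\,\psi_j(u_l)\Big),\qquad
W_t=\sum_{j=1}^{4N}w_{t,j}\,,\qquad
q_t=\sum_{j=1}^{4N}\frac{w_{t,j}}{W_t}\,\psi_j\,.
\]
Let $Q_t$ consist of all functions $q_t$ arising in this way. There are at most
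$(2M^3)^t\leq M^{4t}$ of them.

Given $p\in K$, build a list greedily, starting from the empty one. Choose $u_t\in Z$ to
maximize $|p-q_t|$, put $d_t=p(u_t)-q_t(u_t)$, and let $\theta_t\in\Theta$ be closest to
$d_t$. Then $\delta_t(p)\leq|d_t|\leq2$ and $|d_t-\theta_t|^2\leq8/M^2\leq1/M$. Apply
\eqref{eq:hoeffding} to $Y=\re(\overline{\theta_t}\psi_j(u_t))$, where $j$ is drawn with
probability $w_{t,j}/W_t$. This gives
\[
\log\frac{W_{t+1}}{W_t}
\leq\re\big(\overline{\theta_t}\,q_t(u_t)\big)+\frac{|\theta_t|^2}{2}
=\re\big(\overline{\theta_t}\,p(u_t)\big)+\frac{|d_t-\theta_t|^2-|d_t|^2}{2}\,.
\]
Summing over $t<M$ and using $W_0=4N$, we get
\[
\frac12\sum_{t<M}|d_t|^2\leq\log(4N)+\frac12
+\re\sum_{t<M}\overline{\theta_t}\,p(u_t)-\log W_M\,.
\]
Since $p\in K$, the number $\re\sum_{t<M}\overline{\theta_t}\,p(u_t)$ is a convex combination
of the numbers $\log w_{M,j}$, so it is at most $\log W_M$.
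\end{proof}

For a function $q$ and a tuple of points $\zb=(z_1,\dots,z_M)$, let $r_k(q,\zb)$ denote the
$k$-th largest of the numbers $|q(z_1)|,\dots,|q(z_M)|$. If each of these numbers changes by
at most $\delta$, then so does $r_k(q,\zb)$.

\begin{lemma}\label{le:coins}
Fix a function $q$, an integer $1\leq k\leq M/4$, and $M$ pairs of points. Let independent
fair coins decide which member of the $m$-th pair is $z_m$ and which is $z'_m$. Then
\[
\Prob\big(r_{4k}(q,\zb')>r_k(q,\zb)\big)\leq e^{-k/2}.
\]
\end{lemma}

\begin{proof}
In each pair mark one member at which $|q|$ is largest. Select $4k$ marked members with the
largest values of $|q|$, and let $\tau$ be the smallest selected value. Whatever the coins
show, $r_{4k}(q,\zb')\leq\tau$. If at least $k$ selected members are assigned to $\zb$, then
$r_k(q,\zb)\geq\tau$. By Hoeffding's inequality, the probability that fewer than $k$ of the
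$4k$ are assigned to $\zb$ is at most $e^{-2k^2/(4k)}=e^{-k/2}$.
\end{proof}

Together, the two lemmas give the required estimate for the measurement matrix.

\begin{corollary}\label{cor:G}
There is an absolute constant $C_0\geq1$ with the following property. Let $M\geq8$ and
$N\geq2$, and let $z_1,\dots,z_M$ be drawn independently from any probability measure $\nu$
on $\mathbb{S}^1$. Then, with probability at least $1-\frac1{8N}$,
\[
\int_{\mathbb{S}^1}|p_\vb|^2\,d\nu
\leq\frac8M\|\Gb\vb\|_2^2+C_0\frac{\log M\log N}{M}\,\|\vb\|_1^2
\qquad\text{for all }\vb\in\C^N.
\]
\end{corollary}

\begin{proof}
Let $\zb'$ be an independent copy of $\zb$, and apply Lemma~\ref{le:approx} to the set $Z$ of
all points in the two samples. Put $L=\lceil16\log M\rceil$ and $t(k)=\lfloor k/L\rfloor$, so
that $\card(Q_{t(k)})\leq e^{k/4}$. Call an integer $1\leq k\leq M/4$ \emph{bad} if
\[
r_{4k}(q,\zb')>r_k(q,\zb)\qquad\text{for some }q\in Q_{t(k)}\,,
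\]
and let $B$ be the number of bad integers. Exchanging $z_m$ and $z'_m$ according to
independent fair coins changes neither the distribution of $(\zb,\zb')$ nor the set $Z$, and
so leaves the sets $Q_t$ fixed. Conditioning on the points before the exchange, we obtain
from Lemma~\ref{le:coins} and a union bound that
\begin{equation}\label{eq:bad}
\Prob(k\text{ is bad})\leq e^{k/4}e^{-k/2}=e^{-k/4}.
\end{equation}

Let $p\in K$. If $k$ is not bad, comparing $p$ with its best approximation in $Q_{t(k)}$
gives
\[
r_{4k}(p,\zb')\leq r_k(p,\zb)+2\delta_{t(k)}(p)\,.
\]
If $k$ is bad, we use $r_{4k}(p,\zb')\leq1$. The numbers $r_k(p,\zb')$ are nonincreasing in
$k$, and $t(k)$ takes each value at most $L$ times. Therefore
\begin{align*}
\sum_{m=1}^M|p(z'_m)|^2
&\leq3+4\sum_{1\leq k\leq M/4}r_{4k}(p,\zb')^2\\
&\leq3+4B+8\sum_{m=1}^M|p(z_m)|^2+32L\sum_{t=0}^{M-1}\delta_t(p)^2.
\end{align*}
Bound the last sum by Lemma~\ref{le:approx} and integrate over $\zb'$. For every $\zb$ and
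every $p\in K$, this yields
\begin{equation}\label{eq:key}
M\int_{\mathbb{S}^1}|p|^2\,d\nu
\leq8\sum_{m=1}^M|p(z_m)|^2+32L\big(2\log(4N)+1\big)+3+4\,\E_{\zb'}B\,.
\end{equation}

The last term does not depend on $p$. To bound it, put $\ell=\lceil4\log(32N)\rceil$ and let
$B_1$ count the bad integers $k>\ell$, so that $B\leq\ell+B_1$. By \eqref{eq:bad},
\[
\E B_1\leq\sum_{k>\ell}e^{-k/4}\leq4e^{-\ell/4}\leq\frac1{8N}\,.
\]
Markov's inequality, applied to $\E_{\zb'}B_1$, shows that $\E_{\zb'}B\leq\ell+1$ with
probability at least $1-\frac1{8N}$. On this event the last three terms of \eqref{eq:key} add
up to at most $\frac12C_0\log M\log N$ for an absolute constant $C_0\geq1$. For $\vb\neq0$,
take $p=p_\vb/(\sqrt2\,\|\vb\|_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $C_2=1600\,C_0$ and $D=C_2\,s\log N/\xi_h$. Then $D\geq8$, and \eqref{eq:M-bound} gives
$M\geq D\log D\geq8$. Since $(\log u)/u$ decreases for $u\geq e$,
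\[
\frac{\log M}{M}\leq\frac{\log(D\log D)}{D\log D}\leq\frac2D\,,
\qquad\text{so}\qquad
C_0\frac{\log M\log N}{M}\leq\frac{\xi_h}{800\,s}\,.
\]
By \eqref{eq:parseval} and Corollary~\ref{cor:G}, the matrix $\Gb$ satisfies $\LB(s,\xi_h)$
with probability at least $1-\frac1{8N}$. Now condition on the states and apply
Theorem~\ref{thm:lasso}. The total failure probability is at most
$\frac1{8N}+\frac7{8N}=\frac1N$, and the error bound holds with $C_3=4\cdot1280$.
\end{proof}

\noindent\textit{Remark (a single trajectory).} Suppose that $f$ is real-valued and that
$\nu$ is invariant and ergodic. Let $\nu_T$ be the empirical measure of
$x_0,\dots,x_{T-1}$. Apply Birkhoff's ergodic theorem to the finitely many functions
$\Phi_j\overline{\Phi_k}$. For $\nu$-almost every $x_0$ and all sufficiently large $T$, it
shows that \eqref{eq:parseval} holds for $\nu_T$ with constant $\xi_h/2$. Fix such $x_0$ and
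$T$, and draw the observation times $j_1,\dots,j_M$ independently and uniformly from
$\{0,\dots,T-1\}$, each observation with its own noise. The states are then independent with
distribution $\nu_T$, so the proof above gives Theorem~\ref{thm:main} with $\xi_h/2$ in place
of $\xi_h$. The number of observations does not depend on $T$, but the argument gives no
bound on how large $T$ must be.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
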